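# The Price of a Safe Reopening: A Square-Root Law for Information Design in a Population Vaccination Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the EPROACH game of Liu and Zhu, a city reopens when voluntary vaccination reaches an uncertain threshold. We ask how likely an authority can make a reopening with herd immunity if it may commit to any law for the threshold and any private signals. Players weigh a vaccination cost $c$ against their steady-state infection risk, and herd immunity is assumed to require vaccination and to be attainable by it. On the degree-based network of EPROACH, the least probability of failure is $(2+o(1))\sqrt{\kappa c}$ as $c\to0$, with an explicit constant $\kappa$. A design with three states attains this rate in all of its equilibria. The rate comes from a sharp trade-off: when failure is rare, the probabilities of continued restrictions and of an outbreak have product at least $(1-o(1))\kappa c$. On any connected symmetric network with finitely many classes, the optimal failure probability has order either $\sqrt c$ or $c$, and we give a criterion that decides which. On regular networks the order is $\sqrt c$ exactly when the contact matrix is positive semidefinite.

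## I. Introduction

A city that lifts its restrictions wants enough of its residents vaccinated to keep the disease from returning. Liu and Zhu [1] proposed to reach this goal through information. In their framework, the city reopens if coverage reaches a random threshold, and the authority shapes what residents know about that threshold.

Success, however, undermines the incentive to vaccinate. A resident who is sure of herd immunity faces no long-run risk and will not pay for a vaccine. The equilibrium condition in [1] does not register this effect, because it compares the cost with the posterior probability of reopening. We keep the infection risks that define the payoffs in [1], evaluate them in the long run, and ask: *what is the largest probability of a safe reopening that information can deliver?*

A plan can fail in two ways. The city stays restricted with some probability $q$, or it reopens into an outbreak with some probability $\pi$. Assume that the disease is endemic without vaccination and dies out under full vaccination. On the network of [1], and on every positive semidefinite network, we prove that all equilibria of all designs satisfy

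$$q\pi\ \ge\ \big(1-C\sqrt{q+\pi}\big)\,\kappa c ,$$

where $c$ is the vaccination cost and $\kappa$ is explicit. The constant $\kappa$ is sharp. Hence the best probability of a safe reopening is $1-(2+o(1))\sqrt{\kappa c}$ as $c\to0$ (Proposition 5). On the network of [1], this can be guaranteed whichever equilibrium is played (Proposition 6).

Each kind of failure has a role. Those who vaccinate must fear an outbreak, so an outbreak of size $y$ needs a probability of order $c/y$. It occurs only if an additional mass of order $y$ skips the vaccine. These players must not infer the outbreak from being advised to skip. A restricted state, with low coverage and no disease, supplies the other explanation for that advice, and it needs a probability of order $y$.

On some networks a second safe allocation of vaccines can replace the restricted state. The failure probability then has order $c$. We show that $\sqrt c$ and $c$ are the only possible orders, and we characterize the networks of each kind (Proposition 7).

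Section II reviews earlier work and Section III states the model. Section IV proves the lower bounds, and Section V constructs the designs. Section VI solves a homogeneous example exactly.

## II. Related work

The failure of voluntary vaccination to eradicate a disease is classical [2], [3]. The closest result is due to Hota and Sundaram [4]. For the degree-based SIS model with a perfect vaccine, they show that the Nash equilibrium has a threshold form in the degree, and that it is endemic whenever the unvaccinated population is. We determine how much of this impossibility survives when the regime is uncertain and information is designed.

We use the obedience formulation of information design [5], [6], in the nonatomic form of Koessler, Scarsini and Tomala [7]. Following Neyman [8], they show that correlation adds nothing in complete-information games with a convex cost potential. The idea of testing obedience against one fixed profile comes from this line of work. We combine it with an identity for SIS steady states, which takes the place of a potential.

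Persuasion has been used to encourage distancing and protection during epidemics [9], [10]. Designs that work in the least favorable equilibrium are known for supermodular games [11], and Farhadi and Chli [12] give a vaccination-style application. Those results assume that participation by others raises the incentive to participate. In our game, herd immunity removes that incentive.

The reproduction number is a convex function of the vaccination profile on positive semidefinite networks [13], [14], and the optimality of uniform vaccination on regular networks is studied in [15]. The sign condition in Proposition 2 and the perturbation in Proposition 7 are versions of these facts about a central planner. To our knowledge, the optimal probability of voluntary herd immunity, the product bound and the dichotomy have not been obtained before.

## III. Formulation

### A. Epidemic and payoffs

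A unit mass of players is divided into finitely many classes $d\in\mathcal D$ with masses $m_d>0$. Products, quotients and functions of vectors are taken coordinatewise. We write $\langle x,y\rangle=\sum_d m_dx_dy_d$ and $|x|=\max_d|x_d|$.

The network is a symmetric, nonnegative, irreducible matrix $K$, acting by $(Kx)_d=\sum_eK_{de}m_ex_e$. It is self-adjoint for $\langle\cdot,\cdot\rangle$. In [1] the classes are degrees and

$$K_{de}=\frac{\lambda\,d\,e}{\gamma\,\bar d}, \tag{1}$$

where $\lambda$ is the contagion rate, $\gamma$ the recovery rate and $\bar d$ the mean degree. We call (1) the *uncorrelated network*. It is positive semidefinite.

A *profile* $u\in[0,1]^{\mathcal D}$ lists the unvaccinated fractions. The city reopens if the coverage $\langle \mathbf 1,\mathbf 1-u\rangle$ is at least a threshold $\theta\in\mathbb R$. Contacts are multiplied by $a=1$ after reopening and by $a=\alpha\in(0,1)$ otherwise. Vaccination multiplies susceptibility by $\beta\in(0,1)$.

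Let $i=1$ denote vaccinating and $i=0$ skipping. The infection probability of a class-$d$ player with action $i$ obeys

$$\gamma^{-1}\dot I_{d,i}=-I_{d,i}+\beta^i(1-I_{d,i})F_d,\qquad F=aK\big(uI_{\cdot,0}+(1-u)I_{\cdot,1}\big),$$

with positive initial values. With $\rho$ the spectral radius, put

$$\chi(u)=\beta+(1-\beta)u,\qquad R(u)=\rho\big(K\operatorname{diag}\chi(u)\big),\qquad R_0=\rho(K).$$

**We assume throughout that $\beta R_0<1<R_0$.**

By the theorem of Lajmanovich and Yorke [16], an irreducible SIS system converges to zero if its reproduction number is at most one. Otherwise it has a unique nonzero equilibrium, which is positive and attracts every nonzero solution. Thus the long-run force of infection is $F=0$ if $aR(u)\le1$. If $aR(u)>1$, it is the unique positive solution of

$$F=aKJ(u,F),\qquad J(u,F)=\frac{uF}{1+F}+\frac{(1-u)\beta F}{1+\beta F}. \tag{2}$$

In both cases $0\le F\le K\mathbf 1$.

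We take the payoffs of [1] with an infinite horizon, and measure the vaccination cost $c>0$ in units of the loss from infection. A class-$d$ player then gains $b(F_d)-c$ by vaccinating, where

$$b(x)=\frac{x}{1+x}-\frac{\beta x}{1+\beta x}=\frac{(1-\beta)x}{(1+x)(1+\beta x)}.$$

Note that $J(u,F)-J(u',F)=(u-u')\,b(F)$.

### B. Designs and equilibria

A *design* consists of a random state $\omega$, a threshold $\theta(\omega)$, and a signal distribution for each class and state. The design is common knowledge. Each player sees only her signal, and the empirical distribution of signals in a class equals their distribution given $\omega$. Public signals and the information types of [1] are special cases.

In a Bayesian Nash equilibrium, $u$ and $F$ are random vectors. Averaging the best-response conditions over the players who take each action gives

$$\mathbb E\big[u_d\,(c-b(F_d))\big]\ge0,\qquad \mathbb E\big[(1-u_d)(b(F_d)-c)\big]\ge0\qquad(d\in\mathcal D). \tag{3}$$

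Conversely, any lottery over $(\theta,u)$ that satisfies (3) is an equilibrium outcome. The authority privately advises a random fraction $u_d$ of class $d$ to skip and the others to vaccinate. Then (3) says that obeying is optimal.

An outcome is *restricted* if the city does not reopen. A reopening is *safe* if $R(u)\le1$, and is an *outbreak* otherwise. Let $q$, $p$ and $\pi$ be the probabilities of these three events, in that order. The failure probability is $f=q+\pi=1-p$. We write $f^*(c)$ for its infimum over all designs and all their equilibria.

With these payoffs, the Gaussian signals and switching strategies of [1] give $p=0$. If players vaccinate below a cutoff, the safe thresholds form a lower half-line. If that half-line is nonempty, a player with a very low signal is nearly certain that $F=0$ and skips. All cutoffs must then be $-\infty$, so no outcome is safe. This is why we allow general signals.

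## IV. Equilibrium analysis

Below, $C$ denotes a positive constant that may change from line to line. It may depend on $K,m,\alpha,\beta$ and on the objects fixed in a statement. It never depends on $c$, the design or the equilibrium. The same convention applies to $O(\cdot)$.

### A. Tipping pairs

When the vaccine is cheap, the relevant profiles lie at the edge of herd immunity and vaccinate the most exposed players. We call $(z,w)$ a *tipping pair* if $z$ is a profile, $w$ is a positive vector, and

$$K(\chi(z)w)=w,\qquad z_d=1\text{ if }w_d<1,\qquad z_d=0\text{ if }w_d>1. \tag{4}$$

Then $R(z)=1$, and $w$ is the shape of a small outbreak. The pair is *tight* if some class $k$ has $w_k=1$ and $z_k<1$. For $a\in\{1,\alpha\}$, let $\mathcal U_a=\{u:aR(u)\le1\}$, and define

$$S_a=\max_{u\in\mathcal U_a}\langle w,u-z\rangle\ \ge0,\qquad Q=\big\langle w^3,\ \beta^2+(1-\beta^2)z\big\rangle .$$

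Thus $S_a$ is the number of doses, weighted by exposure, that can be saved in regime $a$ without making the disease endemic.

**Proposition 1.** *The tipping pairs form a nonempty compact set, and each has $S_\alpha>0$. Dividing $w$ by $\min\{w_d:z_d<1\}$ turns any tipping pair into a tight one.*

*Proof.* Choose positive multiples $w^-\le\beta/2$ and $w^+\ge2/\beta$ of the Perron vector of $K$, and let $W=\{w:w^-\le w\le w^+\}$. Suppose that $w\in W$, that $z_d=1$ wherever $w_d<1/2$, and that $z_d=0$ wherever $w_d>2$. Then $w^-\le\chi(z)w\le\beta w^+$, so

$$R_0w^-\le K(\chi(z)w)\le\beta R_0w^+. \tag{5}$$

This box lies in the interior of $W$. Map $w\in W$ to the set of vectors $K(\chi(z)w)$ with $z$ satisfying the last two conditions of (4). This correspondence has a closed graph and nonempty convex values in $W$. Kakutani's theorem gives a tipping pair.

Since $R(z)=1$, every tipping pair has $z\ne\mathbf 0,\mathbf 1$, and so $\min_dw_d\le1\le\max_dw_d$. The inequalities $w_d\ge\beta K_{de}m_ew_e$ and irreducibility then bound $w$ above and away from zero. The conditions (4) are closed, which proves compactness. Slightly raising a coordinate $z_d<1$ keeps $\alpha R\le1$, so $S_\alpha>0$. The last claim follows from (4), because the divisor is at least one. ∎

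We record two facts for later use. First, self-adjointness gives $\langle\chi(z)w,w'\rangle=\langle w,\chi(z')w'\rangle$ for any two tipping pairs, that is,

$$\langle ww',z-z'\rangle=0. \tag{6}$$

Second, suppose that $K(\tilde\chi w)=w$ with $\tilde\chi,w>0$. The eigenvalue $1$ is simple, with left eigenvector $\tilde\chi w$. Therefore

$$\rho\big(K\operatorname{diag}(\tilde\chi+h)\big)=1+\frac{\langle w^2,h\rangle}{\langle w^2,\tilde\chi\rangle}+O(|h|^2), \tag{7}$$

uniformly for $\tilde\chi$ in compact sets of positive vectors.

**Proposition 2.** *Let $K$ be positive semidefinite and let $(z,w)$ be a tipping pair. Every $u\in\mathcal U_1$ satisfies*

$$\Delta(u):=\langle w,z-u\rangle\ge0,\qquad |K(u-z)|\le C\sqrt{\Delta(u)}. \tag{8}$$

*In particular $S_1=0$. Moreover, the number*

$$\kappa=\frac{Q}{(1-\beta)^2S_\alpha} \tag{9}$$

*is the same for all tight pairs.*

*Proof.* Since $R(u)\le1$, we have $K^{1/2}\operatorname{diag}\chi(u)\,K^{1/2}\preceq\mathrm{Id}$. Hence $B=K-K\operatorname{diag}\chi(u)\,K$ satisfies $0\preceq B\preceq K$. For $x=\chi(z)w$,

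$$\langle x,Bx\rangle=(1-\beta)\langle w^2,z-u\rangle,\qquad Bx=(1-\beta)K\big(w(z-u)\big).$$

From $\langle Bx,Bx\rangle\le R_0\langle x,Bx\rangle$ we obtain

$$\big|K\big(w(z-u)\big)\big|^2\le C\langle w^2,z-u\rangle. \tag{10}$$

By (4), $(1-w)(z-u)\ge0$ in every coordinate. So both terms in

$$\Delta(u)=\langle w^2,z-u\rangle+\langle w,(1-w)(z-u)\rangle$$

are nonnegative. Writing $z-u=w(z-u)+(1-w)(z-u)$ now gives (8), since $\Delta$ is bounded.

Let $(z,w)$ and $(z',w')$ be tight. If $z_d>z'_d$, then $w_d\le1\le w'_d$, and symmetrically. Thus $(z-z')(w-w')\le0$ in every coordinate. By (10) with $u=z'$, and by (6),

$$0\le\langle w^2,z-z'\rangle=\langle w,(z-z')(w-w')\rangle\le0 .$$

It follows that $(z-z')(w-w')=0$, and (10) gives $K(\chi(z')w)=w$. Hence $w'$ is a multiple of $w$. The factor is one: this follows from $(z-z')(w-w')=0$ if $z\ne z'$, and from tightness if $z=z'$.

Consequently $z$ and $z'$ differ only where $w_d=1$. So $\langle w^j,z-z'\rangle=\langle w^2,z-z'\rangle=0$ for $j=1,3$, and the two pairs have the same $S_\alpha$ and $Q$. ∎

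On the uncorrelated network, $R(u)=\frac{\lambda}{\gamma\bar d}\sum_dm_dd^2\chi(u_d)$, and these objects are explicit. The profile $z$ vaccinates from the highest degree downward until $R=1$. If $k$ is the lowest degree that receives any vaccine, then $w_d=d/k$. The maximum defining $S_\alpha$ is a fractional knapsack problem. Its solution $v$ vaccinates from the highest degree downward until $R=\min(R_0,1/\alpha)$. Hence

$$\kappa=\frac{\sum_dm_dd^3\big(\beta^2+(1-\beta^2)z_d\big)}{(1-\beta)^2\,k^2\sum_dm_d\,d\,(v_d-z_d)}. \tag{11}$$

### B. Incentive analysis

Fix a tipping pair and define

$$\Psi(F)=\langle w,\chi(z)F-J(z,F)\rangle=\Big\langle w,\ \frac{zF^2}{1+F}+\frac{(1-z)\beta^2F^2}{1+\beta F}\Big\rangle .$$

This function is convex and increasing on nonnegative vectors. It satisfies $\Psi(F)\ge|F|^2/C$ for $0\le F\le K\mathbf 1$, and $\Psi(xw)=Qx^2(1+O(x))$ for scalars $x\ge0$.

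At any steady state, (2) and (4) give $\langle w,J(u,F)\rangle=\langle\chi(z)w,KJ(u,F)\rangle=\langle\chi(z)w,F\rangle/a$. Subtracting $\langle w,J(z,F)\rangle$ yields

$$\langle w,(u-z)\,b(F)\rangle=\Psi(F)+\big(a^{-1}-1\big)\langle\chi(z)w,F\rangle. \tag{12}$$

The left side involves the private benefits that appear in (3), and the right side measures the epidemic. This identity turns incentive constraints into a bound on the failure probabilities.

**Proposition 3.** *Let $(z,w)$ be a tight pair with $S_1=0$. There are $f_0,C>0$ such that, for every $c>0$, every equilibrium of every design with $f\le f_0$ satisfies $q\pi\ge c/C$. If $K$ is positive semidefinite, every equilibrium of every design satisfies*

$$q\pi\ge\big(1-C\sqrt f\big)\kappa c. \tag{13}$$

*Proof.* **Step 1: summing the incentive constraints.** Let $\sigma_d=\mathbb E[(u_d-z_d)(c-b(F_d))]$. This is the combination of the two expressions in (3) with weights $1-z_d$ and $z_d$, so $\sigma_d\ge0$. By (12),

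$$\langle w,\sigma\rangle+\mathbb E\Psi(F)+(\alpha^{-1}-1)\,\mathbb E\big[\langle\chi(z)w,F\rangle;\text{restricted}\big]=c\,\mathbb E\langle w,u-z\rangle. \tag{14}$$

All three terms on the left are nonnegative.

**Step 2: bounding the right side.** We claim that every steady state in regime $a$ satisfies

$$\langle w,u-z\rangle\le S_a+C|F|. \tag{15}$$

For $F=0$ this is the definition of $S_a$. For $F>0$, the inequality $J(u,F)\ge\chi(u)F/(1+|F|)$ and (2) give $aK(\chi(u)F)\le(1+|F|)F$. Hence $aR(u)\le1+|F|$.

Let $t=\min\{1,\,|F|/\log(1/(\beta R_0))\}$, and define a profile $u'$ by $\chi(u')=\chi(u)^{1-t}\beta^t$. Kingman's theorem [17] states that the spectral radius of a nonnegative matrix is log-convex in a parameter if its entries are. Therefore

$$aR(u')\le(1+|F|)^{1-t}(\beta R_0)^t\le1 .$$

Since $|u-u'|\le Ct\le C|F|$, (15) follows.

As $S_1=0$, the right side of (14) is at most $c(S_\alpha q+C\,\mathbb E|F|)$. This is at most $Ccf$, because $F$ is bounded and vanishes on the safe event. Consequently

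$$|\sigma|+\mathbb E|F|^2+\mathbb E\big[|F|;\text{restricted}\big]\le Ccf. \tag{16}$$

**Step 3: the risk that must remain.** Take $k$ with $w_k=1$ and $z_k<1$. By the second condition in (3),

$$\sigma_k=\mathbb E\big[(1-u_k)(b(F_k)-c)\big]+(1-z_k)\big(c-\mathbb Eb(F_k)\big)\ge(1-z_k)\big(c-\mathbb Eb(F_k)\big).$$

Let $X=\mathbb E[F;\text{outbreak}]$. Using $b(x)\le(1-\beta)x$ and (16), we get

$$X_k\ge\frac{(1-Cf)\,c}{1-\beta}. \tag{17}$$

For $f\le f_0$ with $f_0$ small, this implies $\pi>0$ and $\mathbb E|F|\ge c/2$. The Cauchy–Schwarz inequality then gives

$$c\,\mathbb E|F|\le2(\mathbb E|F|)^2\le2f\,\mathbb E|F|^2\le Cf\,\mathbb E\Psi(F).$$

Insert this in (14) and (15), and apply Jensen's inequality on the outbreak event:

$$cS_\alpha q\ge(1-Cf)\,\mathbb E\Psi(F)\ge(1-Cf)\,\pi\,\Psi(X/\pi). \tag{18}$$

By (17), $\Psi(X/\pi)\ge c^2/(C\pi^2)$. This proves $q\pi\ge c/C$.

**Step 4: the sharp constant.** Let $K$ be positive semidefinite. By enlarging $C$ in (13), we may assume that $f$ is small. Equation (14) gives $\mathbb E\Delta(u)\le0$, so $\mathbb E[\Delta(u);\text{safe}]\le Cf$. With (8) and Jensen's inequality, this yields $|K\,\mathbb E(u-z)|\le C\sqrt f$.

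Write (2) as

$$F/a=K\big(\chi(z)F+(u-z)b(F)\big)+O(|F|^2).$$

Take expectations, using $\mathbb E[(u-z)b(F)]=c\,\mathbb E(u-z)-\sigma$ and (16). The result is

$$\big(\mathrm{Id}-K\operatorname{diag}\chi(z)\big)X=O(c\sqrt f).$$

The kernel of this operator is spanned by $w$, and $w_k=1$. Hence $X=X_kw+O(c\sqrt f)$. By (17),

$$X/\pi\ge xw,\qquad\text{where}\quad x=\frac{(1-C\sqrt f)\,c}{(1-\beta)\pi}.$$

Step 3 shows that $x\le Cq\le Cf$. Thus $\Psi(X/\pi)\ge(1-Cf)Qx^2$, and (18) becomes (13). ∎

Inequality (17) also shows what information cannot do. The expected force of infection on class $k$ stays at least about $c/(1-\beta)$, the level that makes a player indifferent. A successful design concentrates this risk in a rare event.

## V. Informational epidemic control

Our designs fix the regime in each state by taking $\theta=0$ (reopen) or $\theta=2$ (stay restricted). They have a single outbreak state, with probability $\pi$, profile $u^o$ and force $F^o$. In all other states $F=0$. Let $\bar u$ be the mean profile conditional on no outbreak, and put

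$$r=\frac{\pi\,(b(F^o)-c)}{(1-\pi)\,c}. \tag{19}$$

After division by $(1-\pi)c$, the conditions (3) read

$$\bar u-ru^o\ge0,\qquad r(1-u^o)-(1-\bar u)\ge0. \tag{20}$$

**Proposition 4.** *Fix $a\in\{1,\alpha\}$ and $\Lambda>0$ such that $Q<\Lambda(1-\beta)^2S_a$ for every tight pair. There is $\delta>0$ with the following property. If $\eta,\pi\in(0,\delta]$ and $\eta\pi=\Lambda c$, then some design has an equilibrium in which:*

- *with probability $\pi$ there is an outbreak;*
- *with probability $\eta$ the regime is $a$ and the profile lies in $\mathcal U_a$;*
- *with the remaining probability the city reopens safely.*

*Proof.* Put

$$y=\frac{c}{(1-\beta)\pi}=\frac{\eta}{(1-\beta)\Lambda},\qquad \eta'=\frac{\eta}{1-\pi}.$$

For $w$ in the box $W$ of Proposition 1, let $r(w)$ be given by (19) with $F^o=yw$. Then $r(w)=w+O(\delta)$.

Let $Z(w)$ be the set of profiles $z$ with $z_d=1$ where $r_d(w)<1$ and $z_d=0$ where $r_d(w)>1$. Let $V(w)$ be the set of maximizers of $\langle w,\cdot\rangle$ on the convex hull of $\mathcal U_a$. For $z\in Z(w)$ and $v\in V(w)$, set

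$$u^o=z+\eta'\,\frac{v-z}{r(w)} .$$

For small $\delta$ this is a profile.

Let $\Gamma(w)$ be the set of all resulting vectors $KJ(u^o,yw)/y$. The correspondence $\Gamma$ has a closed graph. Its values are nonempty and convex, because $J$ is affine in $u^o$ and $u^o$ is affine in $(z,v)$. Each of its vectors equals $K(\chi(z)w)+O(\delta)$, which lies in $W$ by (5). Kakutani's theorem gives $(w,z,v)$ such that $F^o=yw$ is the positive steady state of $u^o$ after reopening.

Now use the following lottery. With probability $\pi$, reopen with profile $u^o$. With probability $\eta$, use regime $a$ and a random element of $\mathcal U_a$ with mean $v$. Otherwise, reopen with profile $z$.

Suppose for the moment that $R(z)\le1$. Then $F=0$ outside the outbreak state, and $\bar u=z+r(u^o-z)$. The two expressions in (20) equal $z(1-r)$ and $(1-z)(r-1)$. Both are nonnegative because $z\in Z(w)$.

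It remains to prove that $R(z)\le1$ when $\delta$ is small. If this fails, there is a sequence of fixed points with $\delta\to0$ and $R(z)>1$. Along a subsequence, $(z,w)$ converges to a tipping pair $(z^*,w^*)$.

Suppose that the limit is not tight. Then every class with $z^*_d<1$ has $w^*_d>1$, and so eventually $z_d=0$. Thus $z\le z^*$ and $R(z)\le1$, a contradiction.

Suppose that the limit is tight. The vector $\tilde\chi=J(u^o,yw)/(yw)$ satisfies $K(\tilde\chi w)=w$. Expanding $J$ gives

$$\chi(z)-\tilde\chi=yw\big(\beta^2+(1-\beta^2)z\big)-(1-\beta)\,\eta\,\frac{v-z}{w}+o(\eta).$$

By (7), with $Q$ and $S_a$ evaluated at the limit,

$$R(z)-1=\frac{\eta}{\langle w^2,\tilde\chi\rangle}\left(\frac{Q}{(1-\beta)\Lambda}-(1-\beta)S_a+o(1)\right).$$

This is eventually negative, again a contradiction. ∎

The construction matches the lower bound, which gives our main result.

**Proposition 5.** *Let $K$ be positive semidefinite, for instance the uncorrelated network. Every equilibrium of every design satisfies (13). For each $\varepsilon>0$ there is $\delta>0$ such that all $q,\pi\in(0,\delta]$ with $q\pi=(1+\varepsilon)\kappa c$ are attained in an equilibrium of some design. Consequently*

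$$f^*(c)=(2+o(1))\sqrt{\kappa c}\qquad(c\to0).$$

*Proof.* The first claim follows from Propositions 2 and 3. The second is Proposition 4 with $a=\alpha$ and $\Lambda=(1+\varepsilon)\kappa$. Its hypothesis holds because all tight pairs have the same $\kappa$. Taking $q=\pi$ gives $f^*(c)\le2\sqrt{(1+\varepsilon)\kappa c}$ for small $c$. The matching lower bound follows from (13) and $f\ge2\sqrt{q\pi}$. ∎

An authority cannot usually choose the equilibrium that is played. On the network of [1], it has no need to.

**Proposition 6.** *On the uncorrelated network, the probabilities $(q,\pi)$ in Proposition 5 are attained, for sufficiently small $\delta$, by a design with three states and two signals. Every equilibrium of this design has these probabilities.*

*Proof.* **The design.** Take $z,w,k,v$ as in (11). Then $v\ge z$, and $v_d=z_d=1$ for $d<k$. With $\ell=\langle w^2,\chi(z)\rangle$ we have $Kx=w\langle w,x\rangle/\ell$, so every steady state is a multiple of $w$. For scalars $x\geq 0$ define

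$$G_u(x)=\langle w,J(u,xw)\rangle/x,\qquad G_u(0)=\ell R(u).$$

On the bounded range of possible $x$, we have $G_u'\le-1/C$. The steady state $xw$ satisfies either $x>0$ and $aG_u(x)=\ell$, or $x=0$ and $aG_u(0)\le\ell$. For $a=1$ and $x>0$, the equation $G_u(x)=\ell$ is equivalent to (12).

Let $y$ be the smaller root of $\pi b(y)=c$. It exists because $c/\pi=O(\delta)$. Define $r$ by (19) with $F^o=yw$. Then $r_k=1$, and $r\to w$ as $\delta\to0$. Set

$$u^o=z+t\,\frac{v-z}{r},\qquad t=\frac{\Psi(yw)}{\langle w,(v-z)\,b(yw)/r\rangle}.$$

This choice of $t$ makes (12) hold, so $yw$ is the steady state of $u^o$. Moreover,

$$t=(1+o(1))\frac{Qy}{(1-\beta)S_\alpha}=(1+o(1))\frac{q}{1+\varepsilon},$$

so $u^o$ is a profile. The three states are as follows.

| State | Probability | Threshold | Fractions advised to skip |
|---|---|---|---|
| safe | $1-q-\pi$ | $0$ | $z$ |
| outbreak | $\pi$ | $0$ | $u^o$ |
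| restricted | $q$ | $2$ | $v$ |

With $q'=q/(1-\pi)$, the two expressions in (20) equal

$$z(1-r)+(q'-t)(v-z),\qquad(1-z)(r-1)+(q'-t)(v-z). \tag{21}$$

For small $\delta$ we have $q'-t\ge\varepsilon t/2$. Both expressions are then nonnegative, so obedience is an equilibrium. For $d\ne k$, the number $r_d$ stays away from one. Checking the cases $d<k$ and $d>k$ shows that the two expressions are at least $u^o_d/C$ and $(1-u^o_d)/C$, respectively.

**Other equilibria.** Let $(u,F)$ be the obedient outcome, and let $(u',F')$ be any equilibrium outcome of this design. The regime in each state is the same in both. There are disobedience probabilities $\xi_d,\zeta_d\in[0,1]$ such that $u'-u=\zeta(1-u)-\xi u$ in every state. Let $h$ be this difference in the outbreak state, and let $N=\sum_{d\ne k}|h_d|$.

By the bounds on (21), $\mathbb E[(u_d-u'_d)(c-b(F_d))]$ is nonnegative for $d=k$ and at least $c|h_d|/C$ for $d\ne k$. Since $u'$ is an equilibrium and obeying is a possible deviation, $\mathbb E[(u'_d-u_d)(c-b(F'_d))]\ge0$. Adding these inequalities with weights $m_dw_d$ gives

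$$\mathbb E\,T\le-cN/C,\qquad T:=\big\langle w,(u'-u)\big(b(F')-b(F)\big)\big\rangle. \tag{22}$$

We bound $T$ in each state, writing $F'=xw$. In the safe and restricted states, $F=0$ and $aG_u(0)\le\ell$. There $T=0$ if $x=0$, and $T=x(\ell/a-G_u(x))>0$ if $x>0$.

In the outbreak state, let

$$H(s)=G_{u'}(s)-G_{u^o}(s)=\sum_d\frac{(1-\beta)\,m_dw_d^2\,h_d}{(1+sw_d)(1+\beta sw_d)} .$$

Then

$$T=xH(x)-yH(y)=(x-y)H(x)+y\big(H(x)-H(y)\big).$$

We have $H(x)=G_{u^o}(y)-G_{u^o}(x)$ if $x>0$, and the same with $\le$ if $x=0$. In both cases $(x-y)H(x)\ge0$ and $|H(x)|\ge|x-y|/C$. The formula for $H$ also gives

$$|h_k|\le C\big(|H(x)|+N\big),\qquad |H(x)-H(y)|\le C|x-y|\big(|h_k|+N\big).$$

For small $y$ it follows that

$$T\ge|x-y|\big((1-Cy)|H(x)|-CyN\big)\ge\frac{(x-y)^2}{C}-Cy^2N^2 .$$

Since $\pi y\le Cc$ and $N$ is bounded, the negative term contributes at most $CcyN$ in absolute value to $\mathbb ET$. For small $\delta$, (22) therefore forces $N=0$, $x=y$ in the outbreak state, and $x=0$ in the other two states. So the equilibrium has the prescribed probabilities. ∎

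Every advice that is sent in this design is strictly optimal to follow. For fixed $c$, obedience therefore remains an equilibrium under the finite-horizon payoffs of [1] once the horizon is long enough. The obedient outcome also survives if $\theta$ is replaced by a constant strictly between the coverages of $v$ and $u^o$. We used the random threshold only to control the other equilibria.

Finally, we remove the assumption of positive semidefiniteness.

**Proposition 7.** *For every symmetric, nonnegative, irreducible $K$ with $\beta R_0<1<R_0$, exactly one of the following holds.*

*(a) Some tipping pair has $S_1=0$. Then $f^*(c)=\Theta(\sqrt c)$ as $c\to0$. Equilibria with $q=0$ fail with probability at least some $f_0>0$ that does not depend on $c$.*

*(b) Every tipping pair has $S_1>0$. Then $f^*(c)=\Theta(c)$ as $c\to0$, and this order is attained with $q=0$.*

*If the network is regular, that is, $K\mathbf 1=R_0\mathbf 1$, then (a) holds if and only if $K$ is positive semidefinite.*

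*Proof.* In case (a), rescale the pair to make it tight, which preserves $S_1=0$. Proposition 3 gives both lower bounds. By Proposition 1 and continuity, $Q/S_\alpha$ is bounded on the set of tipping pairs. So Proposition 4 applies with $a=\alpha$, a large $\Lambda$, and $\eta=\pi=\sqrt{\Lambda c}$.

In case (b), compactness bounds $Q/S_1$. Apply Proposition 4 with $a=1$, a large $\Lambda$, $\eta=\delta$ and $\pi=\Lambda c/\delta$. The event of probability $\eta$ is now a safe reopening, so $q=0$ and $f=O(c)$. For the lower bound, let $A_0>0$ be the least coverage of a profile in $\mathcal U_1$. Summing the second condition in (3) over classes, and using $b\le1$, gives

$$f\ge\mathbb E\langle\mathbf 1-u,b(F)\rangle\ge cA_0(1-f).$$

Now let the network be regular. If $K$ is positive semidefinite, Proposition 2 gives (a). Conversely, let $(z,w)$ be a tipping pair with $S_1=0$. Let $z^0$ be the constant profile with $\chi(z^0)=1/R_0$. It lies in the interior of the cube, and $(z^0,\mathbf 1)$ is a tipping pair. By (6), $\langle w,z^0\rangle=\langle w,z\rangle$, so $z^0$ also maximizes $\langle w,\cdot\rangle$ on $\mathcal U_1$. By (7), the gradient of $R$ at $z^0$ is a positive multiple of $\mathbf 1$. The Lagrange condition then makes $w$ constant. Hence $z^0$ maximizes $\langle\mathbf 1,\chi(u)\rangle$ on $\mathcal U_1$.

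Suppose that $K\psi=-\tau R_0\psi$ with $\tau>0$ and $\psi\ne0$. Then $\langle\mathbf 1,\psi\rangle=0$. For small $s\ne0$, define a profile $u$ by

$$\chi(u)=\frac{1+s\psi}{R_0(1-s\tau\psi)} .$$

The positive vector $1-s\tau\psi$ is fixed by $K\operatorname{diag}\chi(u)$, so $R(u)=1$. However,

$$R_0\langle\mathbf 1,\chi(u)\rangle=1+s^2\tau(1+\tau)\langle\psi,\psi\rangle+O(|s|^3)>1 .$$

This contradicts the maximality of $z^0$. So $K$ has no negative eigenvalue. ∎

As an illustration, take two identical communities. If contact within a community is at least as intense as contact between them, a nearly certain safe reopening requires some chance of continued restrictions, and failure has order $\sqrt c$. If contact between them is more intense, the authority can always reopen, and failure has order $c$.

## VI. Numerical example

With one class and a perfect vaccine, the problem can be solved for costs that need not be small. This is the boundary case $\beta=0$ of the model, and the proof is independent of the previous sections.

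**Proposition 8.** *Let there be one class, with $\beta=0$ and $\alpha R_0\le1<R_0$. For $0<c<h:=1-1/R_0$, the largest probability of a safe reopening is*

$$1-f^*(c)=\left(\sqrt{1-c}-\sqrt{\frac{c}{R_0-1}}\right)^2. \tag{23}$$

*Proof.* The benefit $b$ equals $1-(1-h)/u$ in an outbreak and is zero otherwise. Write $c=\sin^2\phi$ and $h=\sin^2\vartheta$ with acute angles $\phi<\vartheta$, and let $z=\cos^2(\vartheta-\phi)$. Then $\sqrt{z(1-c)}-\sqrt{1-h}=\sqrt{c(1-z)}$.

In an outbreak, the inequality of arithmetic and geometric means gives

$$(u-z)(c-b)\le\big(\sqrt{z(1-c)}-\sqrt{1-h}\big)^2=c(1-z).$$

The same bound holds in a restricted outcome, because $u\le1$. In a safe outcome $u\le1-h$, so the bound improves by $ch$. By (3), $\mathbb E[(u-z)(c-b)]\ge0$. Hence $p\le(1-z)/h$, which is the right side of (23).

To attain it, let

$$b^*=\frac{\sqrt{ch}}{\sqrt{ch}+\sqrt{(1-c)(1-h)}}\in(c,h),\qquad u^o=\frac{1-h}{1-b^*}.$$

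Reopen with $u=u^o$ with probability $\pi=c/b^*$. Reopen with $u=1-h$ with probability $p=(1-\pi)(1-u^o)/h$. Otherwise stay restricted, with $u=1$. Then $\mathbb Eb=c$ and $\mathbb Eu=u^o$, so both conditions in (3) hold with equality. Finally,

$$hp=1-\frac{ch}{b^*}-\frac{(1-c)(1-h)}{1-b^*}=1-z. \qquad ∎$$

The table evaluates this design for $R_0=2$ and $\alpha\le1/2$, where formula (9) gives $\kappa=1$.

| $c$ | safe $p$ | outbreak $\pi$ | restricted $q$ | $1-2\sqrt{\kappa c}$ |
|---|---|---|---|---|
| 0.1 | 0.4000 | 0.4000 | 0.2000 | 0.3675 |
| 0.01 | 0.8010 | 0.1095 | 0.0895 | 0.8000 |
| 0.001 | 0.9368 | 0.0326 | 0.0306 | 0.9368 |

When the vaccine costs one percent of the loss from infection, private advice raises the probability of a safe reopening from zero to about 80 percent. The asymptotic formula is already accurate at this cost, and the two kinds of failure are nearly equally likely.

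## VII. Conclusion

We have determined how safe information can make a reopening when players respond to long-run infection risk and the vaccine is cheap. On positive semidefinite networks, rare failure requires both a chance of an outbreak and a chance of continued restrictions. Their product is asymptotically at least $\kappa c$, and the optimal failure probability is asymptotic to $2\sqrt{\kappa c}$. On the network of EPROACH, three states and binary advice attain this rate in every equilibrium. On the remaining connected symmetric networks the order is $\sqrt c$ or $c$, according to the criterion of Proposition 7.

These results assume that the authority can commit to its design. We have not extended the guarantee for all equilibria beyond the uncorrelated network, nor the lower bounds to finite horizons. The second question is of practical interest, since infections that occur while the disease is dying out give players a further reason to vaccinate.
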